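# How Many Empirical Moments Does the Thresholding Bandit Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many pulls a thresholding bandit algorithm loses by keeping only finitely many empirical moments of each arm. Zhong, Huang and Liu (2017) showed that a second moment can greatly reduce the round complexity. We ask what each further moment is worth, and whether powers of the reward are the right quantities to average.

Let rewards lie in $[0,1]$, let $b$ be the threshold, and put $\beta=\min(b,1-b)$. For every list of averages, we identify the exact worst-case factor lost, in the many-arm regime, against an algorithm that sees all rewards. A parameter-free algorithm attains it. For the first $m$ moments the factor is $1+\Theta(1/(m^2\beta))$. For the best $m$ averages it is $\Theta(\beta^{-1/m})$. The least number of averages giving a factor $1+\xi$ is
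$$\frac{1+o(1)}{\pi^2}\,\log\frac1\xi\,\log\frac1{\xi\, b(1-b)}$$
as $\xi\to0$, uniformly in $b$. Power moments need exponentially more.

## 1 Introduction

In a multi-armed bandit problem, a learner samples unknown distributions one at a time and chooses each sample using the earlier ones. The usual objectives are

- collecting a large total reward,
- finding the best arm or arms,
- comparing every arm with a threshold.

This paper concerns the third. There are $K$ arms with rewards in $[0,1]$. After $n$ pulls, the learner must name exactly the arms whose mean is at least $b$.

The APT algorithm of Locatelli et al. (2016) is guided by empirical means, and its round complexity scales with $\sum_k\Delta_k^{-2}$. Zhong et al. (2017) asked whether higher moments help. Their algorithms EVT and EVT$_{pf}$ add the empirical variance and replace this sum by $H_{\rm EVT}=\sum_k(\sigma_k^2\Delta_k^{-2}+\Delta_k^{-1})$. Two questions remain.

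- The optimality of EVT is stated in terms of $H_{\rm EVT}$, which itself involves only two moments. How far are variance guided algorithms from those that use all the data, and how fast does the gap close with more moments?
- The average of any function of the reward is as easy to store, and to merge across parallel agents, as the average of a power. What is the best use of $m$ such averages?

We answer both. The loss is measured by the *overhead*, the worst-case factor by which the round complexity exceeds that of an unrestricted algorithm. Section 3 defines it, and Table 1 lists the results.

**Table 1.** The best possible overhead ($m\ge2$, $\xi$ small).

| Averages kept per arm | Overhead | Averages needed for overhead $1+\xi$ |
|---|---|---|
| Mean, as in APT | $\infty$ | – |
| Two moments, as in EVT | $\approx2.33$ at $b=\frac12$; $\sim\frac1{2\beta}$ as $\beta\to0$ | – |
| First $m$ moments [Theorem 4] | $1+\Theta\big(\frac1{m^2\beta}\big)$ | $\Theta\big((\xi\beta)^{-1/2}\big)$ |
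| Best $m$ functions [Theorem 5] | $\Theta(\beta^{-1/m})$ | $\frac{1+o(1)}{\pi^2}\log\frac1\xi\log\frac1{\xi b(1-b)}$ |

The contributions are as follows.

- We show that the optimal overhead equals the value of an approximation problem. The lower bound needs no smoothness or monotonicity of the index. It also holds for arbitrary algorithms whose agents run long jobs and report only the averages.
- We determine this value up to absolute constants, both for power moments and for the best functions. For the number of averages needed, we obtain the sharp leading constant.

**Notations and definitions.**

- Arm $k$ has law $\nu_k$, mean $\mu_k\ne b$, variance $\sigma_k^2$ and gap $\Delta_k=|\mu_k-b|$, where $b\in(0,1)$.
- $U_b=\{k:\mu_k\ge b\}$, and $\hat U_b(n)$ is the output after $n$ pulls.
- $X_{k,i}$ is the $i$-th reward of arm $k$, and $T_k$ is its number of pulls. Its first $t$ rewards have empirical law $\hat\nu_{k,t}$ and mean $\hat\mu_{k,t}$.
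- $\nu(f)=\int f\,d\nu$, $\ u=x-b$, and $\Lambda=\big(-\frac1{1-b},\frac1b\big)$.
- For $\lambda\in\Lambda$, $\ L_\lambda(x)=\log(1+\lambda u)$ and $R_\lambda(x)=\partial_\lambda L_\lambda(x)=u/(1+\lambda u)$.

**Organization.** Section 2 reviews earlier work. Section 3 states the algorithm and the results, Section 4 evaluates the bounds numerically, and Section 5 concludes. The supplementary material contains the proofs.

## 2 Related Works

Variance estimates enter thresholding algorithms in Zhong et al. (2017) and Mukherjee et al. (2017). Ouhamma et al. (2021) analyze general mean-based index rules. We borrow their use of first passage times and their idea of deciding at a record value of the index.

The closest work is Honda and Takemura (2012), on regret minimization. For power moments they introduce the quantity $D_\phi$ used below and show how to compute it. They prove that it converges to the nonparametric rate $D$ for each fixed distribution, without a rate of convergence. They also propose adding two nonpolynomial averages, and they leave open whether their bound is optimal among moment-based policies. We prove a thresholding counterpart of that optimality statement, find the worst-case rate of convergence, and optimize over all choices of averages.

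Ryu and Bhatt (2024) use polynomial lower bounds on the logarithm to compute confidence sequences in constant time per round. We know of no earlier result determining how many averages a uniform multiplicative approximation of $D$ requires.

Several of our tools are classical. The mixture martingale goes back to Cover (1991); see Agrawal et al. (2021) for its use in bandits. Duality between moment matching and approximation is standard in functional estimation (Lepski et al., 1999). The gap between Theorems 4 and 5 parallels Newman's (1964) gap between polynomial and rational approximation of $|x|$. Blaschke products with tapered poles come from that literature; see Trefethen et al. (2021).

## 3 Algorithms and Results

**The benchmark.** For a law $\nu$ on $[0,1]$, set
$$D(\nu)=\sup_{\lambda\in\Lambda}\nu(L_\lambda).$$
We use two results of Honda and Takemura (2010). First, $D$ is continuous under weak convergence. Second, if the mean of $\nu$ is not $b$, then $D(\nu)$ is the infimum of $\mathrm{KL}(\nu\|\nu')$ over laws $\nu'$ on $[0,1]$ whose mean lies strictly on the other side of $b$. Put
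$$H_\star=\sum_k\frac1{D(\nu_k)},\qquad h_\star=\max_k\frac1{D(\nu_k)}.$$
Lemma 6 shows that $H_\star\le2H_{\rm EVT}$.

The error exponent of an algorithm on a problem is $\mathcal E=\liminf_n-\frac1n\log\mathbb P(\hat U_b(n)\ne U_b)$. Its **overhead** is
$$\lim_{r\to\infty}\ \sup\Big\{\frac1{H_\star\mathcal E}:\ \text{problems with }H_\star\ge r h_\star\Big\}.$$
Overhead $\kappa$ thus means that about $\kappa H_\star\log(1/\epsilon)$ pulls are needed in the worst case, when the error probability $\epsilon$ is small and no single arm dominates.

**The framework.** A *summary* of length $m$ is a list $\phi=(\phi_1,\dots,\phi_m)$ of continuous functions on $[0,1]$ with $\phi_1(x)=x$. A *$\phi$-index rule* works as follows.

- Arm $k$ has an index $F_k\big(T_k,\sum_{i\le T_k}\phi(X_{k,i})\big)\in[-\infty,\infty]$. The functions $F_k$ are measurable and may depend on $n$, $K$ and $b$.
- Each round pulls the arm of least index, with ties going to the smallest label. Every arm is pulled at least once.
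- Arm $k$ is classified by comparing $\hat\mu_{k,t}$ with $b$, for some $1\le t\le T_k$ chosen in any way.

APT is such a rule with $\phi=(x)$. So are EVT$_{pf}$, and EVT with any prescribed tuning, with $\phi=(x,x^2)$.

Write $\nu\sim\tilde\nu$ when $\nu(\phi)=\tilde\nu(\phi)$, and define
$$D_\phi(\nu)=\inf_{\tilde\nu\sim\nu}D(\tilde\nu),\qquad \kappa(\phi)=\sup_{\nu:\ \nu(x)\ne b}\frac{D(\nu)}{D_\phi(\nu)}.$$

### 3.1 Empirical Moment Guided Thresholding (EMT)

> **Algorithm 1: EMT.** Input: $b$ and $\phi$.
> 1. Pull each arm once.
> 2. In each later round, pull the arm minimizing $T_k\,D_\phi(\hat\nu_{k,T_k})$.
> 3. Classify each arm by its empirical mean at the time its own index was largest.

This is a $\phi$-index rule. It uses neither $n$ nor any complexity parameter.

**Theorem 1.** *Suppose $\kappa=\kappa(\phi)<\infty$. Let $\alpha,\epsilon\in(0,1)$ and $c=1+\frac12\log\frac1\beta$. If*
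$$n\ \ge\ K+\frac1{1-\alpha}\left[\kappa H_\star\log\frac{2K(n+1)}\epsilon+\frac{2c}\alpha\Big(H_\star+h_\star\log\frac2\epsilon\Big)\right],\tag{1}$$
*then EMT returns $U_b$ with probability at least $1-\epsilon$. If pulls are made in jobs of $\ell$ at a time, the same holds with the first term $K$ replaced by $K\ell$.*

The next theorem shows that the coefficient $\kappa$ cannot be improved. Some restriction on the algorithm is necessary, because differences of consecutive running sums reveal every reward. We treat two restrictions.

Given laws $\nu,\nu'$, let $\mathbb P_0$ refer to the problem in which all $K$ arms have law $\nu$. Let $\mathbb P_k$ refer to the problem in which arm $k$ is changed to $\nu'$.

**Theorem 2.** *Fix a summary $\phi$, a law $\nu_0$ with mean different from $b$, and $\rho>D_\phi(\nu_0)$. There are a law $\nu$ in any given weak neighborhood of $\nu_0$, a law $\nu'$ with mean strictly on the other side of $b$, and an integer $\ell_0$, such that the following hold for every $K\ge2$.*

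*(a) Every $\phi$-index rule satisfies, as $n\to\infty$,*
$$\max_{0\le k\le K}\mathbb P_k(\hat U_b(n)\ne U_b)\ge\exp\Big(-\frac{\rho n}{K-1}-O(\log n)\Big).$$

*(b) Consider any algorithm that adaptively assigns jobs of at least $\ell_0$ pulls of one arm, and learns only the sum of $\phi$ over each job. It satisfies*
$$\max_{0\le k\le K}\mathbb P_k(\hat U_b(n)\ne U_b)\ge\tfrac14\exp(-\rho n/K).$$

Both parts allow the sums to be known to infinite precision.

**Corollary 3.** *The least overhead of a $\phi$-index rule is exactly $\kappa(\phi)$, and EMT attains it. The least overhead of an unrestricted algorithm is $1$.*

### 3.2 The Price of the First $m$ Moments

Let $\kappa_m=\kappa(x,x^2,\dots,x^m)$.

**Theorem 4.** *We have $\kappa_1=\infty$. For $m\ge2$, $\kappa_m$ is the least $\kappa\ge1$ for which some polynomial $Q$ of degree at most $m$ satisfies*
$$\log(1+v)\le Q(v)\le\kappa\log(1+v/\kappa)\qquad\text{for }-1<v\le1/\beta-1.\tag{2}$$
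*Moreover,*
$$1+\frac1{4(m-1)^2\beta}\ \le\ \kappa_m\ \le\ 1+\frac1\beta\tan^2\frac\pi{2m}.\tag{3}$$
*With $w=1/\beta-1$, the value $\kappa_2$ is the solution of*
$$-1-\kappa\log(1-1/\kappa)=\frac{w-\log(1+w)}{w^2}.\tag{4}$$

Three consequences are worth noting.

- No fixed number of moments gives an overhead bounded uniformly in $b$. That requires $m$ of order $\beta^{-1/2}$.
- The index is easy to compute. The proof gives an explicit $Q$ for the upper value of $\kappa$ in (3). Theorem 1 uses only that the index lies between $T_kD(\hat\nu_{k,T_k})/\kappa$ and $T_kD(\hat\nu_{k,T_k})$. It therefore also applies to $\kappa^{-1}\sup_{\lambda\in\Lambda}\sum_iQ(\lambda(X_{k,i}-b))$, a polynomial maximization in one variable.
- Taking $b$ to be the best mean, (3) also bounds the ratio between the regret guarantee of Honda and Takemura (2012) and the asymptotically optimal regret.

### 3.3 The Best $m$ Generalized Moments

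Let $\kappa_m^*$ be the infimum of $\kappa(\phi)$ over summaries of length $m$. Let $m^*(\xi,b)$ be the least length of a summary with $\kappa(\phi)\le1+\xi$. The summaries may depend on $b$.

**Theorem 5.** *(a) For all $m\ge2$ and $b\in(0,1)$,*
$$\tfrac1{64}\,\beta^{-1/m}\le\kappa_m^*\le7\,\beta^{-1/m}.$$

*(b) As $\xi\to0$, uniformly in $b\in(0,1)$,*
$$m^*(\xi,b)=\frac1{\pi^2}\log\frac1\xi\,\log\frac1{\xi\,b(1-b)}\left(1+O\Big(\frac{\log\log(1/\xi)}{\log(1/\xi)}\Big)\right).$$

*Both upper bounds are attained by averaging the functions $R_\lambda$ at explicit values of $\lambda$.*

By (a), the variance is the wrong second statistic for a small threshold: one rational average in its place lowers the overhead from order $1/\beta$ to order $1/\sqrt\beta$. By (b), at a fixed threshold,
$$\kappa_m^*-1=e^{-(\pi+o(1))\sqrt m},\qquad\text{whereas}\qquad\kappa_m-1=\Theta(m^{-2}).$$

## 4 Numerical Values

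Table 2 evaluates (4) and the bounds (3). No simulation is involved.

**Table 2.** The overhead $\kappa_m$ of the first $m$ moments.

| | $m=2$ | $m=4$ | $m=8$ | $m=16$ |
|---|---|---|---|---|
| $b=0.5$ | 2.33 | 1.05 to 1.35 | 1.01 to 1.08 | 1.002 to 1.02 |
| $b=0.1$ | 6.72 | 1.27 to 2.72 | 1.05 to 1.40 | 1.01 to 1.10 |
| $b=0.01$ | 52.6 | 3.77 to 18.2 | 1.51 to 4.96 | 1.11 to 1.98 |

At a central threshold, eight moments come within 8% of full information. At $b=0.01$, every index rule based on the mean and variance needs over fifty times the unrestricted budget on some problems.

## 5 Conclusion and Future Work

The worst-case cost of summarizing each arm by a list of averages is the single number $\kappa(\phi)$. It approaches one at rate $m^{-2}$ for power moments, and at rate $e^{-(\pi+o(1))\sqrt m}$ for the best choice.

Three matters remain open. The bounds (3) fix $\kappa_m-1$ only within a factor $\pi^2$. Corollary 3 does not give the exact constant when a few arms dominate $H_\star$. Finally, we have not studied summaries that are chosen adaptively from the data.

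---

# Supplementary Material

We prove Theorem 1, then Theorem 2 and Corollary 3. We then express $\kappa(\phi)$ as an approximation problem and use this to prove Theorems 4 and 5.

## Upper bound: Theorem 1

**Lemma 6.** *A law with variance $\sigma^2$ and gap $\Delta>0$ satisfies $1/D\le2(\sigma^2\Delta^{-2}+\Delta^{-1})$.*

*Proof.* By symmetry, let the mean exceed $b$. Put $s=\sigma^2+\Delta^2$ and $\lambda=\Delta/(s+b\Delta)\in\Lambda$. For $y\ge-\lambda b$ we have $\log(1+y)\ge y-y^2/(2(1-\lambda b))$. Hence
$$D\ge\lambda\Delta-\frac{\lambda^2s}{2(1-\lambda b)}=\frac{\Delta^2}{2(s+b\Delta)}.$$
Since $b+\Delta\le1$, we have $s+b\Delta\le\sigma^2+\Delta$. ∎

We first show that a large index is rarely misleading.

**Lemma 7.** *Fix an arm and $a>0$. With probability at least $1-(n+1)e^{-a}$, the mean $\hat\mu_t$ lies strictly on the correct side of $b$ at every $t\le n$ with $tD(\hat\nu_t)\ge a$.*

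*Proof.* By symmetry, let $\mu<b$. Put $W_t(\lambda)=\prod_{i\le t}(1+\lambda(X_i-b))$. Then $\bar W_t=b\int_0^{1/b}W_t\,d\lambda$ is a nonnegative supermartingale starting at $1$.

If $\hat\mu_t\ge b$, then $\max_{[0,1/b]}W_t=e^{tD(\hat\nu_t)}$. The function $W_t^{1/t}$ is concave and nonnegative on $[0,1/b]$, so it dominates the tent function with the same peak. This gives $\bar W_t\ge e^{tD(\hat\nu_t)}/(t+1)$. Apply Ville's inequality. ∎

Next we bound the time an index takes to become large. Let $N_k$ be the least positive multiple $t$ of $\ell$ with $tD_\phi(\hat\nu_{k,t})\ge a$. Put $\theta=\alpha/c$.

**Lemma 8.** *The variable $Z_k=\big(\theta(1-\alpha)D(\nu_k)(N_k-\ell)-\theta\kappa a\big)_+$ satisfies $\mathbb P(Z_k>z)\le e^{-z}$ for all $z\ge0$.*

*Proof.* Write $D=D(\nu_k)$. Let $\lambda^*$ in the closure of $\Lambda$ attain the supremum, and put $Y=L_{\lambda^*}(X)$ with $X\sim\nu_k$. Then $\mathbb EY=D$ and $Y\le\log(1/\beta)$.

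The concave function $s\mapsto\nu_k(L_{s\lambda^*})$ has nonnegative derivative on $(0,1)$. This says that $\mathbb E[1/(1+s\lambda^*(X-b))]\le1$. Fatou's lemma gives $\mathbb Ee^{-Y}\le1$.

For $y\le\log(1/\beta)$,
$$e^{-\theta y}-1+\theta y\le c\,\theta^2(e^{-y}-1+y).$$
For $y\le0$ this follows by comparing power series. For $y\ge0$ the left side is at most $\theta^2y^2/2$, while $e^{-y}-1+y\ge y^2/(2+y)$. Taking expectations,
$$\mathbb Ee^{-\theta Y}\le1-\theta D+c\theta^2D\le e^{-\theta(1-\alpha)D}.$$

Now $tD_\phi(\hat\nu_{k,t})\ge tD(\hat\nu_{k,t})/\kappa\ge\sum_{i\le t}Y_i/\kappa$. So for every multiple $t$ of $\ell$,
$$\mathbb P(N_k>t)\le\exp\big(\theta\kappa a-\theta(1-\alpha)Dt\big).$$
Take the least such $t$ that makes the exponent smaller than $-z$. Then $Z_k>z$ implies $N_k>t$. ∎

**Proof of Theorem 1.** Take $a=\log(2K(n+1)/\epsilon)$. The $Z_k$ are independent, and $\mathbb Ee^{sZ_k}\le1/(1-s)\le e^{2s}$ for $0\le s\le\frac12$. Chernoff's bound with parameter $1/(2h_\star)$ gives
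$$\sum_k Z_k/D(\nu_k)\le2H_\star+2h_\star\log(2/\epsilon)$$
with probability at least $1-\epsilon/2$. On this event, (1) implies $\sum_kN_k\le n$.

While some arm has $T_k<N_k$, the least index is below $a$, so no arm with $T_j=N_j$ is pulled. Hence after $\sum_kN_k$ pulls every index has reached $a$. Since $D_\phi\le D$, Lemma 7 shows that all labels are then correct, outside a further event of probability $\epsilon/2$. ∎

## Lower bound: Theorem 2

An exact real-valued sum may encode a whole sample, so matching moments in expectation is not enough. We construct samples whose sums are exactly equal. The tool is the following case of the theorem of Seymour and Zaslavsky (1984).

> If $\nu$ is a probability measure with full support on $[0,1]$ and $f:[0,1]\to\mathbb R^d$ is continuous, then there is a finite set over which the average of $f$ equals $\nu(f)$.

We also need a property of index rules.

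**Lemma 9.** *Suppose that, on some table of rewards, an index rule pulls arm $k$ exactly $t$ times and makes its last pull elsewhere. Change the rewards of arm $k$ in any way that preserves $\sum_{i\le t}\phi(X_{k,i})$. On the new table, arm $k$ is pulled at most $t$ times.*

*Proof.* Order the pairs (index, label) lexicographically. We claim that, at any time, each arm other than the one just pulled has a pair exceeding all pairs at which pulls have been made.

This follows by induction. If the same arm is pulled again, the other arms also exceed the new pair. If a different arm is pulled, its pair exceeds all earlier ones and is exceeded by the pair of every other arm.

So the pair of arm $k$ at count $t$ exceeds the pairs of the first $n-t$ pulls of the other arms. The order of those pulls among themselves does not depend on arm $k$. On the new table, arm $k$ has the same pair at count $t$. It cannot be pulled again until all $n-t$ of those pulls are made, and then the budget is spent. ∎

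**Step 1: Exchanging samples.** By symmetry, let the mean of $\nu_0$ exceed $b$. Choose $\tilde\nu_0\sim\nu_0$ with $D(\tilde\nu_0)<\rho$. Mix both laws with the same small multiple of Lebesgue measure. Apply the quoted theorem to each, with $f=(\phi,x,\dots,x^j)$ and $j$ large.

We obtain laws $\nu\sim\tilde\nu$, each uniform on a finite set, as weakly close as desired to $\nu_0$ and $\tilde\nu_0$. We may therefore assume that their common mean exceeds $b$ and that $D(\tilde\nu)<\rho$.

Choose $\nu'$ with mean below $b$ and $\mathrm{KL}(\tilde\nu\|\nu')<\rho$. Mixing a little of $\nu$ into $\nu'$ preserves both properties. So assume that $\nu'$ charges every point of $\mathcal S=\operatorname{supp}\nu\cup\operatorname{supp}\tilde\nu$.

Choose an integer $r\ge1$ such that $r\nu$ and $r\tilde\nu$ are integer vectors. For a count vector $z$ on $\mathcal S$ with total $t$, let $j(z)$ be the largest integer with $z\ge j(z)r\nu$. Set
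$$\tilde z=z+j(z)\,r(\tilde\nu-\nu),\qquad I(z)=\mathrm{KL}(\tilde z/t\,\|\,\nu').$$
Then $\tilde z$ is a count vector with the same total and the same sum of $\phi$ as $z$. By the method of types,
$$\mathbb P(t\text{ draws from }\nu'\text{ have counts }\tilde z)\ge(t+1)^{-|\mathcal S|}e^{-tI(z)}.\tag{5}$$

The function $I$ is bounded. If $z_t$ counts $t$ draws from $\nu$, then almost surely $z_t/t\to\nu$ and $j(z_t)r/t\to1$. Hence $I(z_t)\to\mathrm{KL}(\tilde\nu\|\nu')<\rho$.

**Step 2: Proof of (b).** Let $P_t$ and $P_t'$ be the laws of the report of a job of length $t$ under $\nu$ and $\nu'$. The law $P_t$ has finite support, so (5) gives
$$\mathrm{KL}(P_t\|P_t')\le\sum_yP_t(\{y\})\log\frac1{P'_t(\{y\})}\le|\mathcal S|\log(t+1)+t\,\mathbb EI(z_t).$$
By bounded convergence, this is at most $\rho t$ for all $t\ge\ell_0$, with $\ell_0$ suitably chosen.

Some arm has $\mathbb E_0T_k\le n/K$. For that arm, the chain rule bounds the divergence between the laws of the transcript under $\mathbb P_0$ and $\mathbb P_k$ by $\rho n/K$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-\rho n/K}$.

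**Step 3: Proof of (a).** Let $\mathcal G$ be the event that every arm satisfies $\hat\mu_{k,t}>b$ for all $t\ge1$ and $I(z_{k,t})\le\rho$ for all $t\ge t_0$. A random walk with positive drift stays positive with positive probability. With Step 1, this gives $\mathbb P_0(\mathcal G)>0$ for a large fixed $t_0$. On $\mathcal G$ we have $tI(z_{k,t})\le\rho t+O(1)$ for all $t$.

Among the $K-1$ arms not pulled last, one has at most $n/(K-1)$ pulls. By pigeonhole, there are an arm $k$ and a count vector $z$ of total $t\le n/(K-1)$ for which the event

$$\{\mathcal G\text{ holds, arm }k\text{ is not pulled last, and it ends with counts }z\}$$

has $\mathbb P_0$-probability at least $\mathbb P_0(\mathcal G)/(K(n+1)^{|\mathcal S|})$. Let $\mathcal T$ be the set of tables of the first $n$ rewards of the other arms that occur in this event. Its probability is at least as large, under both $\mathbb P_0$ and $\mathbb P_k$.

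Under $\mathbb P_k$, consider the independent event that the first $t$ rewards of arm $k$ have counts $\tilde z$ and all their partial means exceed $b$. The mean of $\tilde z$ equals that of $z$, so it exceeds $b$. Any sequence with positive sum has a cyclic shift whose partial sums are all positive. So this event has probability at least $1/t$ times the right side of (5).

When this event and $\mathcal T$ both occur, Lemma 9 shows that arm $k$ is pulled at most $t$ times. It is then classified as above $b$, which is wrong. The probability of this is at least $\exp(-\rho n/(K-1)-O(\log n))$. ∎

**Proof of Corollary 3.** Theorem 1 gives $1/\mathcal E\le(\kappa H_\star+2ch_\star/\alpha)/(1-\alpha)$. Letting $h_\star/H_\star\to0$ and then $\alpha\to0$, EMT has overhead at most $\kappa(\phi)$.

As $K\to\infty$, the problems in Theorem 2 have bounded $h_\star$ and $H_\star=K/D(\nu)+O(1)$. For each $K$, one of them has $\mathcal E\le\rho/(K-1)$. So every $\phi$-index rule has overhead at least $D(\nu)/\rho$. By continuity of $D$, this can be made to approach $\kappa(\phi)$.

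For unrestricted algorithms, EMT with $D$ in place of $D_\phi$ has overhead at most $1$. The reverse inequality follows from the change of measure in Step 2, applied to raw rewards with $\mathrm{KL}(\nu\|\nu')$ close to $D(\nu)$. ∎

## The overhead as an approximation problem

From now on, reflect the rewards if necessary so that $b=\beta\le\frac12$. Let $V=\operatorname{span}(1,\phi_1,\dots,\phi_m)$.

**Lemma 10.** *For $\kappa\ge1$, the following are equivalent.*

1. $\kappa(\phi)\le\kappa$.
2. $\nu(L_\lambda)\le\kappa\,\tilde\nu(L_{\lambda/\kappa})$ *whenever $\nu\sim\tilde\nu$ and $\lambda\in\Lambda$.*
3. *For each $\lambda\in\Lambda$, some $Q_\lambda\in V$ satisfies $L_\lambda\le Q_\lambda\le\kappa L_{\lambda/\kappa}$ on $[0,1]$.*

*They all hold if, for each $\lambda\in\Lambda$, some $q\in V$ lies pointwise between $R_\lambda$ and $R_{\lambda/\kappa}$.*

*Proof.* The implications $3\Rightarrow2\Rightarrow1$ are immediate.

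$1\Rightarrow2$. Extend $D$ to finite measures by the same formula. By homogeneity, $D(\nu+M\delta_y)\le\kappa D(\tilde\nu+M\delta_y)$ for all $M\ge0$; both sides vanish if the normalized mean is $b$.

Put $\lambda'=\lambda/\kappa$. Take $y$ near $b$, on a side that makes $M=-\tilde\nu(R_{\lambda'})/R_{\lambda'}(y)$ nonnegative. Then $\lambda'$ is a stationary point, hence a maximizer, in the definition of $D(\tilde\nu+M\delta_y)$. Therefore
$$\nu(L_\lambda)\le\kappa\,\tilde\nu(L_{\lambda'})+M\big(\kappa L_{\lambda'}(y)-L_\lambda(y)\big).$$
As $y\to b$, we have $M=O(|y-b|^{-1})$, while the bracket is $O(|y-b|^2)$.

$2\Rightarrow3$. Put $f_-=L_\lambda$ and $f_+=\kappa L_{\lambda/\kappa}$, so that $f_-\le f_+$ by concavity. Let $\eta>0$, and suppose the open convex set $\{f\in C[0,1]:f_--\eta<f<f_++\eta\}$ misses $V$. By Hahn–Banach, some nonzero signed measure annihilates $V$ and is nonnegative on this set.

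Since $1\in V$, that measure can be scaled to $\nu-\tilde\nu$, with mutually singular laws $\nu\sim\tilde\nu$. Its infimum over the set is $\nu(f_-)-\tilde\nu(f_+)-2\eta<0$, a contradiction. So the set meets $V$ for every $\eta$. Let $\eta\to0$ and use that $V$ has finite dimension.

For the last claim, note that $R_\lambda$ decreases in $\lambda$. The hypothesis thus gives $\lambda\,\nu(R_{s\lambda})\le\lambda\,\tilde\nu(R_{s\lambda/\kappa})$ for $s\in[0,1]$. Integrating over $s$ gives statement 2. ∎

## Power moments: Theorem 4

**Step 1: The characterization.** If $Q$ satisfies (2), then $Q_\lambda=Q(\lambda u)$ satisfies statement 3 of Lemma 10, because $-1<\lambda u\le1/b-1$.

Conversely, given statement 3 and $\lambda>0$, the polynomial $Q_\lambda(b+v/\lambda)$ satisfies the inequalities in (2) on $[-\lambda b,\lambda(1-b)]$. Take a convergent subsequence as $\lambda\uparrow1/b$.

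Condition (2) forces $Q(0)=0$ and $Q'(0)=1$. For $m=1$ this leaves $Q=v$, which violates the upper inequality. Hence $\kappa_1=\infty$.

**Step 2: The upper bound.** Let $\gamma=\tan^2(\pi/2m)$ and $\kappa=1+\gamma/b$. Define a rescaled Chebyshev polynomial $\Pi$ of degree $m$ by
$$\Pi\big(-\gamma+(1+\gamma)\sin^2\vartheta\big)=\sin^2(m\vartheta).$$
Then $0\le\Pi\le1$ on $[-\gamma,1]$, with $\Pi(-\gamma)=0$ and $\Pi(0)=1$. Put $x=b(1+v)$, and define $Q$ by $Q(0)=0$ and
$$Q'(v)=\frac{1-\Pi(x)}{1+v}+\frac{\Pi(x)}{1+v/\kappa}.$$
The poles $v=-1$ and $v=-\kappa$ correspond to $x=0$ and $x=-\gamma$, so both cancel. Thus $Q$ is a polynomial of degree at most $m$. For $x\in(0,1]$, $Q'$ is a convex combination of the derivatives of the two sides of (2). Integrating from $0$ gives (2).

**Step 3: The lower bound.** Suppose (2) holds with $\kappa=1+\gamma/b$ for some $\gamma>0$. With $x=b(1+v)$, the function $P(x)=(v-Q(v))/(bv^2)$ is a polynomial of degree at most $m-2$. We have
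$$v-\kappa\log(1+v/\kappa)=\int_0^1\frac{v^2\,ds}{v+\kappa/s}.$$
Substitute $z=b\kappa/s-b$, and do the same with $\kappa=1$. Condition (2) becomes
$$\int_\gamma^\infty\frac{(b+\gamma)\,dz}{(x+z)(b+z)^2}\ \le\ P(x)\ \le\ \int_0^\infty\frac{b\,dz}{(x+z)(b+z)^2},\qquad 0\le x\le1.\tag{6}$$

Both bounds decrease in $x$. For $m=2$, a constant $P$ therefore exists exactly when the left side at $x=0$ is at most the right side at $x=1$. This gives (4).

For general $m$, put $r=m-1$. It suffices to show that (6) fails for $\gamma=1/(4r^2)$.

Consider the points $x_j=(1-\cos(j\pi/r))/2$ for $0\le j<2r$. Let $\omega_0$ and $\omega_1$ be the averages over even and odd $j$. Both integrate trigonometric polynomials of degree below $r$ exactly, so $\omega_0(P)=\omega_1(P)$.

Let $S_i(z)=\omega_i(1/(x+z))$ and $z=\sinh^2\psi$. With $x=(1-\cos\vartheta)/2$, the Poisson kernel gives
$$\frac1{x+z}=\frac2{\sinh2\psi}\sum_{l\in\mathbb Z}e^{-2|l|\psi+\mathrm il\vartheta}.$$
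Hence
$$S_0=\frac{2\coth r\psi}{\sinh2\psi},\qquad S_1=\frac{2\tanh r\psi}{\sinh2\psi}.$$
In particular $S_1<S_0$ and $S_1\le r$. The atom at $x_0=0$ gives $S_0\ge1/(rz)$.

Apply $\omega_0$ to the left inequality of (6) and $\omega_1$ to the right one. This yields
$$\int_\gamma^\infty\frac{(b+\gamma)S_0-bS_1}{(b+z)^2}\,dz\ \le\ \int_0^\gamma\frac{bS_1}{(b+z)^2}\,dz\ \le\ \frac{r\gamma}{b+\gamma}.$$
On $[\gamma,2\gamma]$ we have $S_0\ge2r$, so the numerator on the left is at least $r(b+2\gamma)$. That interval alone contributes at least $r\gamma/(b+\gamma)$. The rest of the integral is strictly positive, a contradiction. ∎

## Few generalized moments: Theorem 5(a)

**Upper bound.** Let $M=b^{-1/m}$, $\kappa=7M$ and $\lambda_j=M^j/2$. Use the summary $(x,R_{\lambda_1},\dots,R_{\lambda_{m-1}})$. We check the last condition of Lemma 10.

If $\lambda\ge\lambda_1$, some $\lambda_j$ with $1\le j\le m-1$ lies in $[\lambda/(2M),\lambda]$. Take $q=R_{\lambda_j}$.

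If $\lambda<\lambda_1$, take
$$q=u-\frac{\lambda u^2}{4(1+\lambda_1u)}=u-\frac\lambda{4\lambda_1}(u-R_{\lambda_1})\in V.$$
We have $R_\lambda=u-\lambda u^2/(1+\lambda u)$ and $R_{\lambda/\kappa}=u-\lambda u^2/(\kappa+\lambda u)$. So it suffices to note that
$$1+\lambda u\le4(1+\lambda_1u)\le4+2M\le\kappa+\lambda u.$$
The first inequality is clear for $u\ge0$. For $u<0$ it follows from $\lambda u\le1$ and $\lambda_1u\ge-\frac12$.

**Lower bound.** Suppose $\kappa=\kappa(\phi)$ satisfies $M:=64\kappa\le b^{-1/m}$. For $0\le i,j\le m$, put
$$\lambda_j=M^j/2,\qquad x_i=b+M^{-i}/2,\qquad y_{ij}=\lambda_j(x_i-b)=M^{j-i}/4.$$
The $m+1$ functions $Q_{\lambda_j}$ of Lemma 10 vanish at $b$, so they lie in a space of dimension at most $m$. Hence the matrix $C_{ij}=Q_{\lambda_j}(x_i)/y_{ij}$ is singular.

For $j\le i$, the bounds $y-y^2/2\le\log(1+y)$ and $\kappa\log(1+y/\kappa)\le y$ give $|C_{ij}-1|\le y_{ij}/2$. For $j>i$, the bound $\log(1+y)\le\sqrt y$ gives $0\le C_{ij}\le\sqrt{\kappa/y_{ij}}\le2\cdot8^{i-j}$.

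So $C$ differs from the lower triangular all-ones matrix by at most $\frac8{63}+\frac27<\frac12$ in maximum row sum norm. The inverse of that matrix has norm $2$. Thus $C$ is invertible, a contradiction. ∎

## The sharp constant: Theorem 5(b)

Below, $C$ denotes absolute constants, and $A=\log(1/\xi)$ exceeds a large absolute constant. Parametrize $\Lambda$ increasingly by $s\in\mathbb R$:
$$\lambda(s)=\frac{e^s-1}{1-b+be^s},\qquad 1+\lambda(s)u=\frac{1-x+xe^s}{1-b+be^s}.\tag{7}$$

Let $J=[\log(1-b),\log(1/b)]$, whose length is $|J|=\log\frac1{b(1-b)}$. Let $p(s)$ be the point of $J$ nearest to $s$, and let $d(s)=|s-p(s)|$. Finally let
$$g(s)=\log\coth(|s|/4),\qquad\int_{\mathbb R}g=8\sum_{j\text{ odd}}j^{-2}=\pi^2.$$

The same construction of nodes serves both bounds.

**Lemma 11.** *For $A'\ge2$ there is a finite set $\mathcal N\subset\mathbb R\setminus\mathbb Z$ whose size is within $1$ of $A'(A'+|J|)/\pi^2$. It has $O(A')$ points in each unit interval and $O(A'^2)$ points outside $J$. Moreover,*
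$$\sum_{y\in\mathcal N}g(s-y)\ge A'-d(s)-\log A'-C\qquad(s\in\mathbb R),\tag{8}$$
$$\sum_{y\in\mathcal N\setminus\{s\}}g(s-y)\le A'-d(s)+C\qquad(s\in\mathcal N).\tag{9}$$

*Proof.* Let $w=(A'-d)_+/\pi^2$, whose integral is $A'(A'+|J|)/\pi^2$. Let $\mathcal N$ consist of the points $s$ with $w(s)>0$ and $\int_{-\infty}^sw\in\vartheta+\mathbb Z$. Choose the offset $\vartheta$ so that no such point is an integer.

The number of nodes in any interval $I$ is within $1$ of $\int_Iw$. This proves the counting claims. Since $w$ is Lipschitz and $\int|y|g(y)\,dy<\infty$, we also have $|g*w-\pi^2w|\le C$.

The level sets $I_h=\{y:g(s-y)>h\}$ are intervals containing $s$. Each sum in the lemma is the integral over $h>0$ of the number of its nodes in $I_h$.

In (9) that number is at most $\int_{I_h}w$, because $s$ is omitted. So the sum is at most $g*w(s)$.

In (8) the number is at least $\int_{I_h}w-1$. Integrate this over $h\le\log A'$. The omitted part of $g*w(s)$ is at most $A'\int_{\log A'}^\infty|I_h|\,dh\le C$, since $|I_h|=8\operatorname{artanh}(e^{-h})$. ∎

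**Step 1: The summary.** Apply Lemma 11 with $A'=A+2\log A$. The right side of (8) is then at least $A+5-d(s)$. Let $\mathcal Z$ be the set of integers $s$ with $d(s)\le A+2$.

Use the functions $R_{\lambda(s)}$ for $s\in\mathcal N\cup\mathcal Z$, with $x$ in place of $R_0=x-b$. Their number is
$$\pi^{-2}A(A+|J|)\big(1+O(A^{-1}\log A)\big),$$
as required.

By (7), the pole of $R_{\lambda(s)}$ is $x(s)=1/(1-e^s)$, with $x(0)=\infty$. By partial fractions, $V$ consists of all real rational functions whose poles are simple and lie among these points.

Put $\zeta^2=x/(x-1)$, so that $x(s)$ corresponds to $\zeta^2=e^{-s}$. Define
$$\mathcal B(\zeta)=\prod_{y\in\mathcal N}\frac{\zeta-e^{-y/2}}{\zeta+e^{-y/2}},\qquad\Psi=\frac12\Big(\mathcal B+\frac1{\mathcal B}\Big).$$
The function $\Psi$ is even in $\zeta$. It is therefore a real rational function of $x$, with simple poles at $x(y)$ for $y\in\mathcal N$ and no others.

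On $[0,1]$ the variable $\zeta$ is imaginary, so $|\Psi|\le1$ there. At $x(s)$ the product $\mathcal B$ is real and $1/|\mathcal B|=\exp\sum_yg(s-y)$. Hence
$$|\Psi(x(s))|\ge\tfrac12e^{A+5-d(s)}.\tag{10}$$

**Step 2: Its overhead is at most $\kappa=1+\xi$.** We check the last condition of Lemma 10. The case $\lambda=0$ is trivial, so fix $\lambda=\lambda(s)\ne0$.

Among the points of $\mathcal Z$ between $0$ and $s$ inclusive, let $s_0$ be nearest to $s$. Put $\lambda_0=\lambda(s_0)$. If $\lambda_0/\lambda\ge1/\kappa$, take $q=R_{\lambda_0}$. Otherwise
$$\xi/2\le1-\lambda_0/\lambda\le e^{-d(s_0)}.\tag{11}$$
The second inequality holds because $1-\lambda_0/\lambda$ is at most
$$1-b\lambda_0=\frac1{1-b+be^{s_0}}\quad(s>0),\qquad 1+(1-b)\lambda_0=\frac{e^{s_0}}{1-b+be^{s_0}}\quad(s<0).$$
By (11), $d(s_0)\le A+1$. Both neighbors of $s_0$ thus belong to $\mathcal Z$, and so $|s-s_0|<1$.

Let $\bar\lambda=\lambda(\bar s)$ be the midpoint of $\lambda$ and $\lambda/\kappa$. If $\bar s\in\mathcal N$, take $q=R_{\bar\lambda}$. Otherwise put $\bar x=x(\bar s)$ and
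$$q=R_{\bar\lambda}\Big(1-(\lambda_0-\bar\lambda)R_{\lambda_0}\frac\Psi{\Psi(\bar x)}\Big).$$
Since $R_{\lambda_0}(\bar x)=1/(\lambda_0-\bar\lambda)$, the pole at $\bar x$ cancels. The other poles are simple, because $\mathcal N$ contains no integer. So $q\in V$.

Let $\lambda'$ be either $\lambda$ or $\lambda/\kappa$. Then $R_{\lambda'}-R_{\bar\lambda}=(\bar\lambda-\lambda')R_{\lambda'}R_{\bar\lambda}$ and $|\bar\lambda-\lambda'|\ge|\lambda|\xi/4$. Both $\lambda'$ and $\bar\lambda$ have parameters within $1$ of $s_0$. Also, (7) shows that $\log(1+\lambda(s)u)$ is 1-Lipschitz in $s$.

By (10) and (11), for $x\in[0,1]\setminus\{b\}$,
$$\frac{|q-R_{\bar\lambda}|}{|R_{\lambda'}-R_{\bar\lambda}|}\le\frac{|\lambda_0-\bar\lambda|}{|\lambda'-\bar\lambda|}\cdot\frac{1+\lambda'u}{1+\lambda_0u}\cdot\frac1{|\Psi(\bar x)|}\le\frac{4e^{-d(s_0)}}\xi\cdot e\cdot2\xi e^{d(\bar s)-5}\le8e^{-3}<1.$$
Since $R_{\bar\lambda}$ lies between $R_\lambda$ and $R_{\lambda/\kappa}$, so does $q$. This proves the upper bound on $m^*$.

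**Step 3: The errors of an arbitrary summary.** Now let $\phi$ be any summary of length $m$ with $\kappa(\phi)\le1+\xi$. Apply Lemma 11 with $A'=A-4\log A$, and write $\mathcal N=\{s_1,\dots,s_N\}$. We will show that $N\le m+1$.

Substitute $x=1/(1+e^t)$ with $t\in\mathbb R$. By Lemma 10 and (7), the space $V$ contains functions
$$Q_j=\log(1+e^{s_j-t})+\log(1-x)+c_j+G_j(t),\tag{12}$$
where the $c_j$ are constants and $G_j\ge0$.

Put $v=\lambda(s_j)u$. The function $\kappa\mapsto\kappa\log(1+v/\kappa)$ is concave, so
$$G_j\le\xi\Big(\log(1+v)-\frac v{1+v}\Big)\le2\xi\max\Big(1,\frac1{1+v}\Big)\log(1+|v|).$$
From (7) and $b\le\frac12$ we have
$$\frac1{1+v}\le\max\Big(\frac bx,\frac{1-b}{1-x}\Big)\le2e^{d(t)},\qquad|\lambda(s)|\le4e^{p(s)},\qquad|u|\le\max(x,b)\le e^{-p(t)}.$$

With $\chi(y)=\log(1+e^y)$, these give $G_j(t)\le16\,\xi e^{d(t)}\chi(p(s_j)-p(t))$. The functions $d$, $p$ and $\log\chi$ are 1-Lipschitz. Writing $p_j=p(s_j)$, we conclude that for every $l$,
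$$G_j(t)\le16\,\xi\,e^{d(s_l)+2|t-s_l|}\,\chi(p_j-p_l).\tag{13}$$

**Step 4: Dual functionals.** Define
$$\Phi_l(z)=e^{-(z-s_l)^2}\prod_{j\ne l}\frac{\tanh((z-s_j)/4)}{\tanh((s_l-s_j)/4)}.$$
This function is analytic in $|\operatorname{Im}z|<2\pi$ and real on $\mathbb R$, and $\Phi_l(s_j)=\delta_{lj}$.

For real $s$, integrate $\Phi_l(z)/(1-e^{z-s})$ around the strip $|\operatorname{Im}z|\le\pi$. The only pole is $z=s$. The residue theorem and an integration by parts give
$$\Phi_l(s)=\frac1\pi\int\frac{\operatorname{Im}\Phi_l(t+\mathrm i\pi)}{1+e^{t-s}}\,dt=\int\Omega_l(t)\log(1+e^{s-t})\,dt,\tag{14}$$
where $\Omega_l(t)=\pi^{-1}\operatorname{Im}\Phi_l'(t+\mathrm i\pi)$. The Gaussian factor removes all boundary terms. It also gives $\int\Omega_l=0$.

On the line $z=t+\mathrm i\pi$, each factor $\tanh((z-s_j)/4)$ has modulus $1$. Its logarithmic derivative has modulus $1/(2\cosh((t-s_j)/2))$, and these moduli sum to $O(A)$. The product of the denominators in $\Phi_l$ is controlled by (9). Hence
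$$|\Omega_l(t)|\le CA\,e^{A'-d(s_l)}\,e^{-(t-s_l)^2/2}.\tag{15}$$

**Step 5: A rank bound.** Let $E_{lj}=\int\Omega_lG_j\,dt$. Since $\xi e^{A'}=A^{-4}$, (13) and (15) give
$$|E_{lj}|\le CA^{-3}\chi(p_j-p_l).$$

The matrix $E$ is similar to the matrix with entries $E_{lj}e^{(p_l-p_j)/2}$. We have $\chi(y)e^{-y/2}\le Ce^{-|y|/4}$. By the counting claims of Lemma 11, each absolute row sum of the latter matrix is therefore at most
$$CA^{-3}\sum_je^{-|p_j-p_l|/4}\le C/A<1.$$
So $I+E$ has rank $N$.

By (12) and (14),
$$\int\Omega_lQ_j\,dt=\delta_{lj}+E_{lj}+\int\Omega_l\log(1-x)\,dt.$$
The last term does not depend on $j$, so the matrix on the right has rank at least $N-1$. The matrix on the left has rank at most $m$, because $Q_j\in V$ and each $\Omega_l$ annihilates constants. Therefore
$$m\ge N-1=\pi^{-2}A(A+|J|)\big(1-O(A^{-1}\log A)\big),$$
which matches Step 1. ∎
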